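# How Many Pairwise Preferences Does a Given Graph Need? A Semidefinite Formula for the Minimax Ranking Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the nodes of a graph can be ranked from $m$ random pairwise preferences when neighbouring nodes have similar ranks. We show that for **every weighted graph** the minimax Kendall's tau error equals, up to universal constants, the value of an explicit semidefinite program over embeddings of the graph. The upper bound is unconditional. It is attained by *Flat-Rank*, an algorithm that solves this program and three linear programs. The matching lower bound needs only a constant factor of slack in the smoothness budget and a sample size in an explicit range. It assumes nothing about eigenvalue growth or eigenvectors.

The same program determines the minimax error within a factor $O(\log n)$ for arbitrary graph kernels, including orthonormal representations. For edge-wise locality it selects an embedding that is within $O(\sqrt{\log n})$ of the best possible algorithm. In particular, neither the Lovász number nor the chromatic number of the complement governs ranking complexity. Dense random graphs need $\Theta(n)$ preferences, while the hypercube needs polylogarithmically many.

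## 1 Introduction

A similarity graph on $n$ items should make them easier to rank, since a preference between two items says something about their neighbours. Saha, Shivanna and Bhattacharyya [19] asked how many random preferences are then needed, which property of the graph decides this number, and which embedding a learner should use. They gave the upper bound $O\big((n^2\chi(\bar G))^{2/3}\big)$, by way of the Lovász number $\vartheta(G)$.

Their bound is never below $n^{4/3}$, it comes with no lower bound, and the embedding behind it is not constructed in general. This paper answers the three questions one graph at a time.

**Table 1.** Random preferences needed for Kendall's tau error $\epsilon$.

| Reference | Structure | Sample complexity | Lower bound |
|---|---|---|---|
| [17] | None (constant noise level) | $\Theta(n/\epsilon)$ | Matching |
| [2] | Laplacian smoothness | Not determined | None |
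| [19] | Orthonormal representation | $O\big((n^2\chi(\bar G))^{2/3}\big)$, $\epsilon$ fixed | None |
| This paper | Laplacian smoothness, any graph | Least $m$ with $\varrho(Q,m)\lesssim\epsilon$ | Error matched up to constants |
| This paper | Any kernel | Same | Error matched up to $O(\log n)$ |

**Related Work.** Laplacian regularization was analysed by Ando and Zhang [3] for classification and by Agarwal [2] for ranking. Both give generalization bounds. Without a graph, Mao, Weed and Rigollet [17] found the minimax rate $n/m$ for noisy sorting.

Minimax rates on graphs have been studied mainly for noisy regression and classification. The results assume polynomial eigenvalue growth [14], a neighbourhood graph [9], or control of the eigenvectors [15]. Closest in spirit is the variational formula of Pathak, Wainwright and Xiao [18] for linear regression over any ellipsoid.

These results do not transfer to ranking, for two reasons. Observations are exact signs, so a $k$-dimensional problem has error $k/m$, as in one-bit sensing [11], rather than $\sqrt{k/m}$. Also, the parameter is a permutation, and sorting a smooth perturbation of a smooth ranking need not give a smooth ranking.

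**Problem Setting.** Smoothness is measured by a quadratic form $Q$, such as a scaled Laplacian or an inverse kernel. The learner knows $Q$, sees the true preference on $m$ random pairs, and must rank all nodes.

**Our Contributions.**

- *A formula for the ranking error.* We define the *ranking number* $\varrho(Q,m)$ by a semidefinite program. For graph Laplacians it is the minimax error up to universal constants (Thms. 3 and 6).
- *An optimal algorithm.* The dual program supplies a low-dimensional embedding and a margin for each node. A ranking SVM on pairwise differences of this embedding has error $O(\varrho)$ (Sec. 3).
- *The choice of embedding.* When every edge joins nodes of similar rank, a reweighted Laplacian is nearly optimal among all algorithms (Thms. 5 and 6).
- *A criterion for consistency.* Consistent ranking is possible exactly when $\varrho\to0$ (Cor. 7). On vertex-transitive graphs this reduces to counting eigenvalues.

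The main technical step is the construction of many permutations that are smooth and hard to tell apart, on an arbitrary graph and with no logarithmic loss.

## 2 Preliminaries and Problem Statement

**Notations.** The graph $G$ has node set $[n]$, edge set $E$ and Laplacian $L$. We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$ and $\preceq$ for the semidefinite order. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants.

An orthonormal representation of $G$ assigns unit vectors to nodes so that non-adjacent nodes get orthogonal vectors. Its kernel is the Gram matrix $K$. The Lovász number satisfies $\alpha(G)\le\vartheta(G)\le\chi(\bar G)$, where $\alpha$ is the independence number.

### 2.1 Problem Statement

A ranking is a permutation $\sigma$ of $[n]$, with larger values preferred. Its *rank vector* is $r=\sigma/n$. A *ranking function* for $\sigma$ is a vector $f$ with
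$$f_i-f_j\ \ge\ r_i-r_j\qquad\text{whenever } r_i>r_j .$$
Some such normalization is needed, since otherwise shrinking $f$ would make it arbitrarily smooth.

**Locality.** For $Q\succeq0$ put $\mathcal E(f)=f^\top Qf$ and
$$\mathcal R(Q)=\{\sigma:\ \sigma\text{ has a ranking function } f\text{ with }\mathcal E(f)\le1\}.$$
The three forms of locality discussed in [19] are as follows.

1. *Laplacian locality.* Here $\mathcal E(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2$ with $w_{ij}\ge0$, and $\sigma\in\mathcal R(Q)$ exactly when $\mathcal E(r)\le1$. For $Q=L/(c^2|E|)$, this says that the root mean square rank gap across edges is at most $c$.
2. *Kernel locality.* Here $Q=K^{-1}/B$. A singular $K$ is replaced by $K+\eta I$ for some $\eta>0$, which only enlarges the class.
3. *Edge-wise locality.* For $0<c\le1$, the class $\mathcal R_\infty(G,c)$ consists of the rankings with $|r_i-r_j|\le c$ on every edge.

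**Problem Setup.** The learner receives $m$ independent uniform pairs $(i,j)\in[n]^2$ with labels $y_{ij}=\operatorname{sign}(r_i-r_j)$. Draws with $i=j$ are wasted.

Kendall's tau $d_k$ is the fraction of the $n^2$ ordered pairs on which two rankings disagree. Spearman's footrule is $d_s=\operatorname{avg}_i|r_i-\hat r_i|$. By the Diaconis–Graham inequality [7], $d_s\le d_k\le2d_s$, so every result below holds for both losses.

### 2.2 Learner's Objective

The minimax error of a class $\mathcal R$ is
$$\operatorname{Err}(\mathcal R,m)=\inf_{\hat\sigma}\ \max_{\sigma\in\mathcal R}\ \mathbb E\,d_k(\sigma,\hat\sigma),$$
where the infimum is over all randomized learners. A sequence of classes is *consistently rankable* from $m_n$ preferences if this error tends to zero.

**Definition 1 (Ranking Number).** For real $m\ge1$, let $\varrho(Q,m)$ be the supremum of $\operatorname{avg}_i x_i$ over $x\in[0,1]^n$ and $\Sigma\succeq0$ satisfying
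$$\operatorname{tr}(Q\Sigma)\le1,\qquad x_i^2\le\Sigma_{ii}\ \ \forall i,\qquad \Sigma\preceq\frac nm\operatorname{diag}(x_i+\Sigma_{ii}).\tag{1}$$

Write $\Sigma$ as the Gram matrix of vectors $v_1,\dots,v_n$. Put $\ell_i=\|v_i\|$ and $\hat v_i=v_i/\ell_i$, with $\hat v_i=0$ if $v_i=0$. We may and always do take $x_i=\min\{1,\ell_i\}$.

The last constraint in (1) reads $\operatorname{avg}_i v_iv_i^\top/(x_i+\ell_i^2)\preceq I/m$. Since $\ell_i^2/(x_i+\ell_i^2)\ge x_i/2$, every feasible embedding is *$m$-flat*:
$$\operatorname{avg}_i\ x_i\,\hat v_i\hat v_i^\top\ \preceq\ \frac2m I.\tag{2}$$

So $\varrho$ measures how long the vectors of a low-energy embedding can be when no direction carries much of the length. This normalization is related to the scalings of Lewis [16] and Forster [8].

## 3 Flat-Rank: Preference Ranking Algorithm

If no long flat embedding exists, duality produces a small subspace that approximates every smooth function.

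**Lemma 2.** Let $\varrho=\varrho(Q,m)$. A dual solution of (1) yields a subspace $W\subseteq\mathbb R^n$, margins $s\in(0,1]^n$ and a linear map $f\mapsto e$ with $f-e\in W$, such that
$$\dim W\le8m\varrho,\qquad \operatorname{avg}_i s_i\le2\varrho,\qquad \frac1n\sum_{i:\,s_i<1}\frac{e_i^2}{s_i}\le4\varrho\,\mathcal E(f).$$

The algorithm has three steps.

**Step 1. Compute the embedding.** Obtain $W$ and $s$ from Lemma 2. This uses no preferences.

**Step 2. Fit scores.** Split the sample into three parts of size $\lfloor m/3\rfloor$. Discard pairs with $i=j$ and pairs that contain a node with $s_i=1$. On each part solve the linear program
$$\min_{h\in W}\ \sum_{(i,j)}\Big(1-\frac{y_{ij}(h_i-h_j)}{s_i+s_j}\Big)_+ ,\tag{3}$$
and sort the solution to get a ranking.

**Step 3. Aggregate.** Orient each pair by the majority of the three rankings. Rank the nodes by their number of wins.

Program (3) is a ranking SVM [10] with node-dependent margins. The vote among three learners, which removes a logarithm, is taken from Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1]. Ranking by wins follows [6, 19].

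### 3.1 Generalization Error of Flat-Rank

**Theorem 3.** For every $Q\succeq0$, every $m\ge3$ and every $\sigma\in\mathcal R(Q)$, the output of Flat-Rank satisfies
$$\mathbb E\,d_k(\sigma,\hat\sigma)\le C\,\varrho(Q,m).$$

*Remark 1.* The semidefinite program need only be solved to a constant factor. Any dual feasible point gives the same guarantee, with its value in place of $\varrho$.

## 4 Choice of Embeddings

### 4.1 Laplacian and Kernel Embeddings

Let $N(\epsilon)$ be the number of eigenvalues of $nQ$ that are at most $\epsilon^{-2}$.

**Lemma 4.** Let $\kappa\ge1$ and $0<\epsilon\le1$.

(a) For every $m$-flat embedding and every subspace $S$,
$$\operatorname{avg}_i x_i\le \frac{2\dim S}m+\operatorname{avg}_i\min\{1,\operatorname{dist}(v_i,S)\}.$$

(b) $\varrho(Q,m)\le21\kappa\,\varrho(\kappa^2Q,\kappa m)$.

(c) If $m\ge N(\epsilon)/\epsilon$, then $\varrho(Q,m)\le3\epsilon$.

(d) If $Q$ is invariant under a transitive group of permutations and $m\le N(\epsilon)/\epsilon$, then $\varrho(Q,m)\ge\epsilon$.

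For an orthonormal representation, $\operatorname{tr}K=n$ gives $N(\epsilon)\le B/\epsilon^2$. Hence $O(B/\epsilon^3)$ preferences always suffice.

Without symmetry, counting eigenvalues can be far too pessimistic. If a fraction $\eta$ of the nodes is isolated, they contribute $\eta n$ to $N(\epsilon)$ but at most $\eta$ to the bound in (a).

### 4.2 The Best Embedding for Edge-wise Locality

Edge-wise locality does not single out a quadratic form. Assume $E\neq\emptyset$, and define $\varrho_\infty(G,c,m)$ by replacing $\operatorname{tr}(Q\Sigma)\le1$ in (1) with $\|v_i-v_j\|^2\le c^2$ for all edges. For a probability vector $w$ on $E$, let $Q_w$ be the Laplacian with weights $w/c^2$.

**Theorem 5.** We have $\varrho_\infty(G,c,m)=\min_w\varrho(Q_w,m)$, and the minimizer is read off a dual solution. With this $Q_w$, Flat-Rank has error at most $C\varrho_\infty(G,c,m)$ on $\mathcal R_\infty(G,c)$. Moreover,
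$$\varrho_\infty(G,c,m)\le 2\vartheta(G)/m+c.$$

The duality between edge weights and embeddings used here is of the kind found by Sun, Boyd, Xiao and Diaconis [20].

## 5 Consistency and Optimality

Say that $Q$ has *slack* $\kappa$ if $\mathcal E(r-t\mathbf 1)\le\kappa^{-2}$ for some rank vector $r$ and some real $t$. For a Laplacian this means that $\mathcal R(\kappa^2Q)$ is nonempty.

**Theorem 6 (Minimax Ranking Error).** There is a universal constant $C_0$ such that the following hold for $3\le m\le n^2/C_0$.

(a) If $Q$ is the Laplacian of any weighted graph, has slack $C_0$, and $m\ge n\lambda_{\max}(Q)$, then
$$\operatorname{Err}(\mathcal R(Q),m)\ \asymp\ \varrho(Q,m).$$

(b) If $Q\succeq0$ is arbitrary, has slack $C_0\ln n$, and $m\ge n\lambda_{\max}(Q)$, then
$$\frac{\varrho(Q,m)}{C\ln n}\le\operatorname{Err}(\mathcal R(Q),m)\le C\varrho(Q,m).$$

(c) If $\mathcal R_\infty(G,c/C_0)$ is nonempty and $m\ge c^{-3}$, then
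$$\frac{\varrho_\infty(G,c,m)}{C\sqrt{\ln n}}\le\operatorname{Err}(\mathcal R_\infty(G,c),m)\le C\varrho_\infty(G,c,m).$$

*Remark 2.* Some slack is necessary. On a path with the smallest feasible budget, only two rankings are allowed. The factor $\sqrt{\ln n}$ in (c) parallels the logarithmic loss of Javanmard and Zhang [12] for regression over polytopes.

*Remark 3.* For a regular graph and $Q=L/(c^2|E|)$, the condition $m\ge n\lambda_{\max}(Q)$ holds once $m\ge4/c^2$.

For smaller $m$, part (a) applies to $Q'=Q(I+\frac nmQ)^{-1}$. This matrix is again a Laplacian, because $(I+\frac nmQ)^{-1}$ is stochastic. It satisfies $Q'\preceq Q$ and $n\lambda_{\max}(Q')\le m$. Its energy is $\min_h\{\mathcal E(h)+m\operatorname{avg}_i(f_i-h_i)^2\}$. So the lower restriction on $m$ disappears if rank vectors may deviate from a smooth function by $m^{-1/2}$ in root mean square.

### 5.1 Sample Complexity for Ranking Consistency

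**Corollary 7.** Let $(Q_n,m_n)$ satisfy the hypotheses of Theorem 6(a). Then $\mathcal R(Q_n)$ is consistently rankable from $m_n$ preferences if and only if $\varrho(Q_n,m_n)\to0$. In that case Flat-Rank is consistent.

**Corollary 8 (Special Graphs).** Let $Q=L/(c^2|E|)$ and assume the hypotheses of Theorem 6(a). The minimax error has the following order, with constants that may depend on $D$ and on those in the choice of $c$.

(a) *Union of $k$ equal cliques:* $\min\{1,\ k/m+c,\ n/m\}$.

(b) *Random graph $G(n,q)$, $q$ fixed, with high probability:* $\min\{1,\ n/m\}$.

(c) *Torus of fixed dimension $D\ge2$, with $c\asymp n^{-1/D}$:* $\min\{m^{-1/(D+1)},\ n/m\}$.

(d) *Hypercube with $n=2^d$, $c\asymp d^{-1/2}$ and $d^2\le m\le2^{\sqrt d}$:* $\sqrt{\ln d/\ln m}$.

*Remark 4.* The complete graph has $\vartheta=1$ and a random graph has $\vartheta\asymp\sqrt n$, yet neither helps at all. The hypercube has $\vartheta=\chi(\bar G)=n/2$, yet $(\log n)^{\Theta(1/\epsilon^2)}$ preferences are necessary and sufficient for a fixed small $\epsilon$.

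## 6 Conclusion and Future Works

The number of preferences needed to rank a graph is determined by how long its flat, low-energy embeddings can be. The primal program generates the hard rankings, and its dual gives the optimal learner.

Three questions remain open here. Are the logarithms in Theorem 6(b) and (c) necessary? Does part (a) hold for $m<n\lambda_{\max}(Q)$ without the tolerance of Remark 3? What replaces $\varrho$ when preferences are noisy? We made no attempt to optimize constants.

---

# Appendix

We repeatedly use the following bound, valid for a rank vector $r$ and any nonincreasing $\psi\ge0$:
$$\frac1n\sum_{j\ne i}\psi(|r_i-r_j|)\le2\int_0^\infty\psi.\tag{4}$$

## A Appendix for Section 3

### A.1 Proof of Lemma 2

Program (1) is convex and has a finite value. For small $\eta>0$, the point $\Sigma=\eta^2I$, $x_i=\eta/2$ is strictly feasible. By Slater's theorem [5], the dual optimum is attained with no gap.

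Let $\beta\ge0$, $p_i/n\ge0$ and $Y/n\succeq0$ be the multipliers of the three constraints. Put $q_i=\frac nmY_{ii}$ and $D=\operatorname{diag}(p_i+q_i)$. The Lagrangian is
$$\beta+\operatorname{avg}_i\big[(1+q_i)x_i-p_ix_i^2\big]+\tfrac1n\operatorname{tr}\big(\Sigma(D-Y-n\beta Q)\big).$$
It is at most $\varrho$ for all $x\in[0,1]^n$ and $\Sigma\succeq0$. Hence $\beta\le\varrho$ and
$$D\preceq Y+n\beta Q.\tag{5}$$

*Margins.* Let $s_i=\min\{1,(1+q_i)/(2p_i)\}$, with $s_i=1$ if $p_i=0$. Taking $x=s$ and $\Sigma=0$ gives $\operatorname{avg}_is_i\le2\varrho$. Also $q_i\le2s_iD_{ii}$ for all $i$, and $D_{ii}\ge1/(2s_i)$ whenever $s_i<1$.

*Subspace.* If $D_{ii}=0$, then row $i$ of $Y$ vanishes. So $Y=D^{1/2}ZD^{1/2}$, where $Z=D^{-1/2}YD^{-1/2}$ is formed with pseudo-inverses. Moreover,
$$\operatorname{tr}Z=\frac mn\sum_{i:\,D_{ii}>0}\frac{q_i}{D_{ii}}\le4m\varrho .$$
Thus $Z$ has at most $8m\varrho$ eigenvalues above $1/2$.

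Let $U$ be the space of vectors $e$ for which $D^{1/2}e$ is orthogonal to the corresponding eigenvectors. For $e\in U$ we have $e^\top Ye\le\frac12e^\top De$, so (5) gives $e^\top De\le2n\varrho\,\mathcal E(e)$.

Since $Q\succeq0$, the space $U$ and its $Q$-orthogonal space together span $\mathbb R^n$. Choose a complement $W$ of $U$ that is $Q$-orthogonal to $U$. Then $\dim W\le8m\varrho$. Writing $f=h+e$ with $h\in W$ and $e\in U$, we have $\mathcal E(e)\le\mathcal E(f)$. Therefore
$$\frac1n\sum_{s_i<1}\frac{e_i^2}{s_i}\le\frac2n\,e^\top De\le4\varrho\,\mathcal E(f).\qquad\square$$

### A.2 Proof of Theorem 3

Say that $h$ *errs* on a pair $i\ne j$ if $y_{ij}(h_i-h_j)\le0$. Let $N=\lfloor m/3\rfloor$ and $k=\dim W$, and let $\hat h$ solve (3) on one part of the sample.

*Training error.* Let $f$ be a ranking function for $\sigma$ with $\mathcal E(f)\le1$. Take $h=f-e$ from Lemma 2, and put $u_i=s_i+|e_i|$ and $\Delta=|r_i-r_j|$. On a retained pair, $y_{ij}(h_i-h_j)\ge\Delta-|e_i|-|e_j|$. The loss of $h$ on that pair is therefore at most
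$$\frac{(u_i+u_j-\Delta)_+}{s_i+s_j}\le\frac{(u_i-\Delta/2)_+}{s_i}+\frac{(u_j-\Delta/2)_+}{s_j}.$$
By (4), its expected loss per draw is at most
$$\frac4n\sum_{s_i<1}\frac{u_i^2}{s_i}\le8(2\varrho+4\varrho)=48\varrho.$$

The minimizer $\hat h$ has no larger empirical loss, and each error on a retained pair costs at least $1$. A draw contains a node with $s_i=1$ with probability at most $4\varrho$. So the expected fraction of training draws on which $\hat h$ errs is at most $52\varrho$.

If $k=0$, then $\hat h=0$ errs on all distinct pairs, so $52\varrho\ge1-1/n$ and the theorem is trivial. Assume $k\ge1$.

*Localized generalization.* The error sets $F$ of functions in $W$ form a class of VC dimension at most $k$. Let $P$ be the law of a pair and $\hat P$ the empirical law. The Vapnik–Chervonenkis relative deviation bound (see [4]), integrated over the confidence level, states that
$$\mathbb E\sup_F\big(P(F)-2\hat P(F)\big)_+\le C\frac kN\ln\Big(e+\frac Nk\Big).$$

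Fix a set $T$ of pairs with $P(T)=p$. Condition on the number $N_T$ of draws in $T$, and apply this bound inside $T$ when $N_T\ge Np/2$. The opposite event contributes at most $pe^{-Np/8}\le8/N$. With Jensen's inequality we obtain
$$\mathbb E\sup_F\big(P(F\cap T)-4\hat P(F\cap T)\big)\le C\frac kN\ln\Big(e+\frac{Np}k\Big).\tag{6}$$

*Majority.* We follow the argument of [1]. Let $\pi(i,j)$ be the probability that $\hat h$ errs on $(i,j)$. For $l\ge1$, let $p_l$ be the mass of $T_l=\{2^{-l}<\pi\le2^{1-l}\}$. By (6) and the training bound,
$$2^{-l}p_l\le208\varrho+C\frac kN\ln\Big(e+\frac{Np_l}k\Big).$$
Hence $p_l\le C2^l(\varrho+lk/N)\le Cl2^l\varrho$.

The majority is wrong only if two of the three independent solutions err. Its fraction $\eta$ of wrong pairs therefore satisfies
$$\mathbb E\eta\le3\sum_{l\ge1}4^{1-l}p_l\le C\varrho .$$

*Wins.* Let $b_i=(1+\text{wins of }i)/n$. Then $\operatorname{avg}_i|b_i-r_i|\le\eta$. Among all rank vectors, the one obtained by sorting $b$ is closest to $b$ in $\ell_1$. So $d_s\le2\eta$ and $d_k\le4\eta$. $\square$

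## B Appendix for Section 4

### B.1 Proof of Lemma 4

(a) Let $\Pi$ be the projection onto $S$, and let $d_i=\operatorname{dist}(v_i,S)\le\ell_i$. For $v_i\neq0$,
$$x_i=x_i\|\Pi\hat v_i\|^2+x_id_i^2/\ell_i^2 .$$
By (2), the first term averages to at most $2\dim S/m$. The second is at most $\min\{1,d_i\}$.

(b) Let $\varrho'=\varrho(\kappa^2Q,\kappa m)$, and take $W$ and $s$ from Lemma 2 for these parameters. Let $v$ be feasible for $(Q,m)$. Applying the map $f\mapsto e$ to each coordinate of $v$ gives vectors $e_i$ with
$$\frac1n\sum_{s_i<1}\frac{\|e_i\|^2}{s_i}\le4\kappa^2\varrho' .$$
The vectors $v_i-e_i$ span at most $8\kappa m\varrho'$ dimensions. By Cauchy–Schwarz, $\operatorname{avg}_i\min\{1,\|e_i\|\}\le2\varrho'+\sqrt8\,\kappa\varrho'$. Now apply (a).

(c) Project each coordinate of a feasible $v$ onto the $N(\epsilon)$ lowest eigenvectors of $Q$. The residual vectors satisfy $\operatorname{avg}_i\|e_i\|^2\le\epsilon^2$. Now apply (a).

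(d) The projection $\Pi$ onto those eigenvectors has constant diagonal, by transitivity. So $x_i=\epsilon$ and $\Sigma=\epsilon^2n\Pi/N(\epsilon)$ are feasible in (1). $\square$

### B.2 Proof of Theorem 5

Every embedding feasible for $\varrho_\infty$ is feasible for $Q_w$, so $\varrho_\infty\le\varrho(Q_w,m)$ for all $w$.

Conversely, dualize as in A.1, with a multiplier $\beta_{ij}$ for each constraint $\|v_i-v_j\|^2/c^2\le1$. Put $\beta=\sum\beta_{ij}$ and $w_{ij}=\beta_{ij}/\beta$, with $w$ arbitrary if $\beta=0$. This is a dual feasible point for $Q_w$ with value $\varrho_\infty$, which proves the identity. Since $\mathcal R_\infty(G,c)\subseteq\mathcal R(Q_w)$, Theorem 3 applies.

Finally, a maximal independent set has at most $\vartheta(G)$ nodes and dominates $G$. Apply Lemma 4(a) to the span of its vectors. $\square$

## C Appendix for Section 5

### C.1 A floor on the error

**Lemma 9.** Let $m\le n^2/64$. Suppose $\mathcal R$ contains every ranking whose rank vector is within $1/(4\sqrt m)$, in each coordinate, of a fixed rank vector $r$. Then $\operatorname{Err}(\mathcal R,m)\ge1/(C\sqrt m)$.

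*Proof.* Cut the order $r$ into consecutive blocks of size $b=\lfloor n/(4\sqrt m)\rfloor\ge2$, and permute each full block uniformly at random. The resulting ranking lies in $\mathcal R$.

Fix $i\neq j$ in a full block. The probability that some draw compares $i$ or $j$ with another member of that block is at most $4mb/n^2\le1/8$. Otherwise, exchanging $i$ and $j$ preserves both the prior and the data, so the learner misorders them with probability $1/2$. There are at least $n(b-1)/2$ such ordered pairs. $\square$

### C.2 A random ranking from a flat embedding

Fix a rank vector $r$, an $M$-flat embedding $v$ and a number $H\ge800$. Put $\varepsilon=\operatorname{avg}_ix_i$. Let $g$ be a standard Gaussian vector and let $\xi_i=\langle v_i,g\rangle$.

Sorting $r+\xi$ directly can pile many nodes onto nearly the same score. That would stretch the rank gap of every edge crossing this score. We prevent it by damping $\xi$ where pile-ups could form.

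For $t\in\mathbb R$ and $u\ge0$, define
$$\Gamma(t,u)=\frac1n\sum_{i:\,x_i>0}\frac{x_i^2}{(x_i+u+|r_i-t|)^3},\qquad a(t)=\min\{u\ge0:\ \Gamma(t,u)\le H\}.$$
Since $\Gamma(t+h,u+|h|)\le\Gamma(t,u)$, the function $a$ is $1$-Lipschitz.

Direct integration gives $\int_0^\infty\!\int_{\mathbb R}\Gamma\,dt\,du=\varepsilon$. As $\Gamma>H$ below the graph of $a$, we get $\int a\le\varepsilon/H$. Writing $a_i=a(r_i)$,
$$\operatorname{avg}_ia_i\le\varepsilon/H+1/n.\tag{7}$$

Define the scores
$$z_i=r_i+\operatorname{sign}(\xi_i)\,(|\xi_i|-a_i)_+ .$$
Let $\sigma'$ sort $z$, with ties broken by $r$, and let $r'$ be its rank vector. We have
$$|z_i-r_i|\le|\xi_i|,\qquad |z_i-r_i-\xi_i|\le a_i,\qquad |z_i-z_j|\le2|r_i-r_j|+|\xi_i-\xi_j|.\tag{8}$$

### C.3 The random ranking is hard to learn

**Lemma 10.** Suppose $m\le n^2$, $M\ge10^{13}m$ and $\varepsilon\ge6400/\sqrt m$. If $\Pr(\sigma'\in\mathcal R)\ge3/4$, then $\operatorname{Err}(\mathcal R,m)\ge\varepsilon/4800$.

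*Proof.* Put $\gamma=1/100$. The *mass* of a set of ordered pairs is its size divided by $n^2$.

*Step 1: the data carry little information.* Let $\Delta=|r_i-r_j|>0$. By (8), the label $y_{ij}$ differs from $\operatorname{sign}(r_i-r_j)$ with probability at most $2e^{-\Delta^2/8\ell_i^2}+2e^{-\Delta^2/8\ell_j^2}$.

The binary entropy of $p$ is at most $2\sqrt p$. So this label has entropy at most $3e^{-\Delta^2/16\ell_i^2}+3e^{-\Delta^2/16\ell_j^2}$. By (4), $\frac1n\sum_{j\ne i}e^{-\Delta^2/16\ell_i^2}\le8x_i$. Hence the mutual information between $g$ and the data is at most $48m\varepsilon$.

Talagrand's inequality [21] states that $W_2^2(\nu,\mathcal N(0,I))\le2\operatorname{KL}(\nu\,\|\,\mathcal N(0,I))$ for every law $\nu$. Apply it to each posterior law of $g$. This gives a standard Gaussian vector $g'$, *independent of the data*, with
$$\mathbb E\|g-g'\|^2\le96m\varepsilon.\tag{9}$$

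*Step 2: many pairs are decided by $g$.* Consider the pairs $i\ne j$ with $a_i\le\gamma x_i/2$ and $|r_i-r_j|\le\gamma x_i/2$. Their mass is at least $\operatorname{avg}_i(\gamma x_i/2-a_i-1/n)$, and they satisfy $a_j\le\gamma x_i$. Reorder each such pair so that the longer vector comes first. By (7), the pairs with
$$i\ne j,\qquad \ell_j\le\ell_i,\qquad \max\{|r_i-r_j|,a_i,a_j\}\le\gamma x_i\tag{10}$$
have mass at least $\gamma\varepsilon/4-\varepsilon/(2H)-1/n$.

Remove those with $\|v_i-v_j\|<\ell_i/2$. Such a pair has $x_j\ge x_i/2$ and $\langle\hat v_i,\hat v_j\rangle^2\ge3/4$. For fixed $i$, flatness in direction $\hat v_i$ bounds the fraction of such $j$ by $6/(Mx_i)$, while (10) bounds it by $x_i$. So the removed mass is at most $\sqrt{6/M}$.

Call the remaining set $\mathcal P$. Since $1/n+\sqrt{6/M}\le4/\sqrt m\le\gamma\varepsilon/16$, its mass $\mu$ is at least $\gamma\varepsilon/8$.

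*Step 3: these pairs point in many directions.* On $\mathcal P$, put $\omega_{ij}=(v_i-v_j)/\|v_i-v_j\|$. Then
$$\omega_{ij}\omega_{ij}^\top\preceq8\hat v_i\hat v_i^\top+8(\ell_j/\ell_i)^2\,\hat v_j\hat v_j^\top .$$
Each $i$ is the first node of at most $nx_i$ pairs. For fixed $j$, we have $\ell_i\ge\max\{\ell_j,|r_i-r_j|\}$, so (4) gives
$$\frac1n\sum_{i:\,(i,j)\in\mathcal P}(\ell_j/\ell_i)^2\le\min\{1,4\ell_j\}\le4x_j .$$
Flatness now yields $n^{-2}\sum_{\mathcal P}\omega_{ij}\omega_{ij}^\top\preceq80I/M$. With (9),
$$\frac1{|\mathcal P|}\sum_{\mathcal P}\mathbb E\langle\omega_{ij},g-g'\rangle^2\le\frac{7680\,m\varepsilon}{M\mu}\le\gamma^3.\tag{11}$$

*Step 4: conclusion.* On $\mathcal P$, (8) and (10) give
$$\Big|\frac{z_i-z_j}{\|v_i-v_j\|}-\langle\omega_{ij},g\rangle\Big|\le6\gamma.$$
So $y_{ij}=\operatorname{sign}\langle\omega_{ij},g'\rangle$ unless $|\langle\omega_{ij},g'\rangle|\le7\gamma$ or $|\langle\omega_{ij},g-g'\rangle|>\gamma$. For a uniform pair in $\mathcal P$, the first event has probability at most $6\gamma$. By (11), the second has probability at most $\gamma$.

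The learner's output is independent of $g'$. It therefore misorders this pair with probability at least $1/2-7\gamma=0.43$. It does so while $\sigma'\in\mathcal R$ with probability at least $0.18$. Thus $\operatorname{Err}(\mathcal R,m)\ge0.18\mu\ge\varepsilon/4800$. $\square$

### C.4 The new ranks are almost a Lipschitz function of the scores

**Lemma 11.** Let $A=19H$. There is a nondecreasing $A$-Lipschitz function $\phi$ such that $\zeta_i=r'_i-\frac1{2n}-\phi(z_i)$ satisfies
$$\mathbb E\operatorname{avg}_i\zeta_i^2\le\frac{2A}M+\frac1{n^2},\qquad \|\zeta\|_\infty^3\le8\operatorname{avg}_i\zeta_i^2 .$$

*Proof. Step 1: bounded density.* The law of $z_i$ consists of a possible atom at $r_i$ and a density. The density at $t$ equals the $\mathcal N(0,\ell_i^2)$ density at $u=|t-r_i|+a_i$, which is at most $2.1\,\ell_i^2/(\ell_i+u)^3$.

Since $a$ is $1$-Lipschitz, $u\ge(|t-r_i|+a(t))/2$. So the nodes with $\ell_i\le1$ contribute at most $17\,\Gamma(t,a(t))\le17H$ to the average density. The other nodes contribute at most $1$.

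Take the average of the laws of the $z_i$, and spread the atom at each $r_i$ uniformly over $[r_i-1/n,r_i]$. Let $\phi$ be the resulting distribution function. It is $A$-Lipschitz and within $1/n$ of $t\mapsto\operatorname{avg}_i\Pr(z_i\le t)$.

Put $U_i=\phi(z_i)$ and $F(u)=\operatorname{avg}_i\mathbf 1\{U_i\le u\}$. Then $|\mathbb EF(u)-u|\le1/n$ on $(0,1)$.

*Step 2: small fluctuations.* Let $R=(\langle\hat v_i,\hat v_j\rangle)$, indexed by the nodes with $v_i\ne0$. The remaining $U_i$ are constant. Flatness says that $R\preceq\frac{2n}M\operatorname{diag}(1/x_i)$. By the Schur product theorem, every positive integer entrywise power of $R$ obeys the same bound.

Expand each $\mathbf 1\{U_i\le u\}$ in normalized Hermite polynomials of $\langle\hat v_i,g\rangle$. Different degrees are orthogonal, and the degree $q$ polynomials for $i$ and $j$ have covariance $R_{ij}^q$. Therefore
$$\operatorname{Var}F(u)\le\frac2{Mn}\sum_{v_i\ne0}\frac{\operatorname{Var}\mathbf 1\{U_i\le u\}}{x_i}.$$
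With $U_i'$ an independent copy of $U_i$,
$$\int_0^1\operatorname{Var}\mathbf 1\{U_i\le u\}\,du=\tfrac12\mathbb E|U_i-U_i'|\le\min\{1,A\ell_i\}\le Ax_i .$$
Hence $\mathbb E\int_0^1(F(u)-u)^2du\le2A/M+1/n^2$.

Since $r'$ sorts the $U_i$, the Cramér–von Mises identity gives
$$\int_0^1(F(u)-u)^2du=\frac1{12n^2}+\operatorname{avg}_i\zeta_i^2 .$$
This proves the first bound.

*Step 3: the maximum.* Along the order $r'$, the sequence $\zeta$ rises by at most $1/n$ per step. It starts at most $1/(2n)$ and ends at least $-1/(2n)$. So a value $h>0$ is the last of at least $nh/2$ consecutive values that are at least $h/2$. Likewise, a value $-h$ is the first of at least $nh/2$ consecutive values that are at most $-h/2$. This proves the second bound. $\square$

### C.5 Proof of Theorem 6

The upper bounds are Theorems 3 and 5. For the lower bounds put $\Lambda=10^{13}$ and $A=19H$, and take $C_0$ sufficiently large.

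**Parts (a) and (b).** Take $H=800$ in (a) and $H=800+4(1+\ln n)$ in (b). Put $\kappa=\Lambda A$ and $M=\kappa m$. By the slack assumption, there are a rank vector $r$ and a real $t_0$ with $\mathcal E(r-t_0\mathbf 1)\le\kappa^{-2}$. The assumption on $m$ gives
$$\mathcal E(h)\le m\operatorname{avg}_ih_i^2\qquad\text{for all } h.\tag{12}$$

By Lemma 4(b), there is an embedding feasible for $(\kappa^2Q,M)$ with $\varepsilon\ge\varrho(Q,m)/(42\kappa)$. It is $M$-flat and has $\mathbb E\,\mathcal E(\xi)\le\kappa^{-2}$. It suffices to show that the minimax error is at least $\varepsilon/C$.

By (12) and the triangle inequality for $\sqrt{\mathcal E}$, Lemma 9 applies around $r$. This settles the case $\varepsilon<6400/\sqrt m$. Otherwise, by Lemma 10, we need only show that $\Pr(\sigma'\in\mathcal R(Q))\ge3/4$.

Let $f=A(z-t_0\mathbf 1)+\zeta$. Up to a constant, $f_i-r'_i=Az_i-\phi(z_i)$, which is nondecreasing along $\sigma'$. So $f$ is a ranking function for $\sigma'$. By (12) and Lemma 11,
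$$\mathbb E\sqrt{\mathcal E(\zeta)}\le\sqrt{2/\Lambda+1/C_0}.$$

In (a), $Q$ is a Laplacian, so the last inequality of (8) gives
$$A\,\mathbb E\sqrt{\mathcal E(z-t_0\mathbf 1)}\le A\Big(2\sqrt{\mathcal E(r)}+\mathbb E\sqrt{\mathcal E(\xi)}\Big)\le\frac3\Lambda.$$

In (b), we use
$$\Gamma(t,u)\le\operatorname{avg}_i\frac1{u+|r_i-t|}\le\frac2{nu}+2(1+\ln n).$$
This shows that $a\le4/(nH)$ everywhere, so $Aa_i\le76/n$. The middle inequality of (8) and (12) then give
$$A\,\mathbb E\sqrt{\mathcal E(z-t_0\mathbf 1)}\le\frac2\Lambda+\frac{76}{\sqrt{C_0}}.$$

In both cases $\mathbb E\sqrt{\mathcal E(f)}\le1/4$. Markov's inequality gives $\Pr(\sigma'\in\mathcal R(Q))\ge3/4$.

**Part (c).** Take $H=800$, $\kappa=2\Lambda A\sqrt{\ln n}$ and $M=\kappa m$. Let $r$ be a rank vector with edge gaps at most $c/(\Lambda A)$.

Apply Lemma 4(b) to the $Q_w$ that is optimal in Theorem 5 for $(c/\kappa,M)$. This gives $\varrho_\infty(G,c,m)\le21\kappa\,\varrho_\infty(G,c/\kappa,M)$. So there is an $M$-flat embedding with edge lengths at most $c/\kappa$ and $\varepsilon\ge\varrho_\infty(G,c,m)/(42\kappa)$.

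Since $m^{-1/2}\le c$, Lemma 9 again handles $\varepsilon<6400/\sqrt m$. Otherwise, the bound on the maximum of Gaussian variables gives
$$\mathbb E\max_{ij\in E}|\xi_i-\xi_j|\le\frac c\kappa\sqrt{2\ln(2|E|)}\le\frac c{\Lambda A}.$$
Also $|r'_i-r'_j|\le A|z_i-z_j|+2\|\zeta\|_\infty$. By (8), Lemma 11 and $m\ge c^{-3}$,
$$\mathbb E\max_{ij\in E}|r'_i-r'_j|\le\frac{3c}\Lambda+4c\Big(\frac2\Lambda+\frac1{C_0}\Big)^{1/3}\le\frac c4 .$$
Hence $\Pr(\sigma'\in\mathcal R_\infty(G,c))\ge3/4$, and Lemma 10 applies. $\square$

### C.6 Proof of Corollaries 7 and 8

Corollary 7 follows from Theorems 3 and 6(a). For Corollary 8, we combine Theorem 6(a) with Lemma 4(c) and (d).

(a) The matrix $nQ$ has $k$ zero eigenvalues, and all others lie in $[2/c^2,4/c^2]$.

(b) With high probability all nonzero Laplacian eigenvalues are $(1+o(1))qn$, by [13] applied to the graph and its complement. All rank vectors have the same variance, so their energies agree within a factor $2$. The slack assumption then makes $\mathcal R(Q)$ the set of all rankings, which is $\mathcal R(0)$. For $Q=0$ we have $N(\epsilon)=n$.

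(c) The eigenvalues of $nQ$ are of order $\|j\|^2$, where $j$ ranges over a centred box of $n$ points in $\mathbb Z^D$. So $N(\epsilon)\asymp\min\{n,\epsilon^{-D}\}$.

(d) The eigenvalues of $nQ$ are $4j/(c^2d)$, with multiplicity $\binom dj$. So $\ln N(\epsilon)\asymp\epsilon^{-2}\ln d$ whenever $\epsilon^{-2}$ lies between a large constant and $d^{3/4}$. The lexicographic ranking has root mean square edge gap at most $d^{-1/2}$, so the slack assumption holds at $c=C_0d^{-1/2}$. $\square$
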